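# An Elementary Proof of a Metric Regularity Criterion for Complementarity Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a complementarity system with continuously differentiable data, Jelitte showed that four properties are equivalent at a given solution: a multiplier condition, the Aubin property of the solution mapping, metric regularity of the constraint mapping, and metric regularity of the slack-variable reformulation based on the minimum function. We give a short, self-contained proof of this theorem, under the same assumptions and without generalized differentiation. A translation identity for the minimum expresses the inverse of the reformulation through the solution mapping. The multiplier condition is then handled by one first-order expansion and one minimization problem. The same identity gives short proofs of two known characterizations of the Lipschitzian error bound.

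**Keywords:** Complementarity System · Metric Regularity · Aubin Property · Minimum Function · Lipschitzian Error Bound

## 1 Introduction

Let $g,h:\mathbb{R}^n\to\mathbb{R}^m$ be continuously differentiable. The subject of this note is the stability of solutions of the complementarity system

$$g(u)\ge 0,\quad h(u)\ge 0,\quad g(u)^\top h(u)=0. \tag{1}$$

Write $F:=(g,h)$. For $x=(y,z)\in\mathbb{R}^m\times\mathbb{R}^m$, let $\psi(x):=\min\{y,z\}$ be the component-wise minimum, and put

$$D:=\psi^{-1}(0)=\{(y,z)\mid y\ge0,\ z\ge0,\ y^\top z=0\}.$$

Then (1) reads $F(u)\in D$. Newton-type methods are often applied to the equivalent equation $\Phi(\xi)=0$, where

$$\Phi(\xi):=\big(F(u)-x,\ \psi(x)\big),\qquad \xi=(u,x), \tag{2}$$

see, e.g., [2]. Perturbations of (1) by $p\in\mathbb{R}^{2m}$ are described by the solution mapping and the constraint mapping,

$$\Sigma(p):=\{u\mid F(u)+p\in D\},\qquad C(u):=F(u)-D. \tag{3}$$

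The main theorem of Jelitte [7, Theorem 3] says that, at any solution, metric regularity of $\Phi$ is equivalent to metric regularity of $C$, to the Aubin property of $\Sigma$, and to an explicit multiplier condition. The equivalence of the last three properties is classical. It is an instance of Mordukhovich's coderivative criterion [8], see also [10, Theorems 9.40 and 9.43], and is quoted as such in [7]. To include $\Phi$, the proof in [7] applies this criterion to both $\psi$ and $\Phi$. Their coderivatives are found by a scalarization formula, sum rules, and a case-by-case computation of subdifferentials. We know of no other proof of the full theorem.

Our proof is a single cycle of four implications and uses none of these results. In Sect. 2, all coderivative computations are replaced by the identity

$$\psi\big(x-(r,r)\big)=\psi(x)-r\qquad\forall x\in\mathbb{R}^{2m},\ \forall r\in\mathbb{R}^m. \tag{4}$$

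Together with the classical equivalences, that section already proves the theorem. In Sect. 3, we dispense with those equivalences as well, and close the cycle by elementary calculus. Sect. 4 applies (4) to error bounds.

The ingredients have precedents. Reading the minimum residual as a perturbation of the problem is a familiar device in the theory of error bounds, cf. [3, Chapters 5 and 6]. The work closest to Sect. 2 is that of Ding, Sun and Zhang [1] on conic KKT systems. They transfer isolated calmness between the solution mapping and the inverse of the natural mapping, and note a similar transfer of the Aubin property for another projection-based reformulation. The arguments in Sect. 3 adapt standard proofs of regularity criteria to the set $D$. In particular, the minimization argument follows Ioffe's use of Ekeland's principle [5,6], and it is known that in finite dimensions this principle reduces to minimizing a coercive function [4]. Our contribution is the resulting simplified proof.

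## 2 Metric Regularity of the Reformulation

From now on, $u^*$ is any solution of (1), $x^*=(y^*,z^*):=F(u^*)$, and $\xi^*:=(u^*,x^*)$. Norms and distances are Euclidean, $\mathbb{B}$ is the closed unit ball, and the distance to the empty set is $+\infty$. All sets to which we measure distances are closed, so finite distances are attained.

Each of the next three properties asks for the existence of constants $\varepsilon,c>0$. The mapping $\Sigma$ has the *Aubin property* at $0$ for $u^*$ if

$$\Sigma(p)\cap(u^*+\varepsilon\mathbb{B})\subset\Sigma(p')+c\|p-p'\|\mathbb{B}\qquad\forall p,p'\in\varepsilon\mathbb{B}. \tag{5}$$

The mapping $C$ is *metrically regular* at $u^*$ for $0$ if

$$\operatorname{dist}[u,\Sigma(p)]\le c\cdot\operatorname{dist}[F(u)+p,D]\qquad\forall u\in u^*+\varepsilon\mathbb{B},\ \forall p\in\varepsilon\mathbb{B}. \tag{6}$$

This is the usual definition, because $\Sigma(p)=C^{-1}(-p)$ and $\operatorname{dist}[F(u)+p,D]=\operatorname{dist}[-p,C(u)]$. Finally, $\Phi$ is *metrically regular* at $\xi^*$ if

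$$\operatorname{dist}[\xi,\Phi^{-1}(\zeta)]\le c\cdot\|\zeta-\Phi(\xi)\|\qquad\forall\xi\in\xi^*+\varepsilon\mathbb{B},\ \forall\zeta\in\varepsilon\mathbb{B}. \tag{7}$$

We first observe that every equation $\Phi(\xi)=\zeta$ is a perturbed complementarity system. For $\zeta=(q,r)\in\mathbb{R}^{2m}\times\mathbb{R}^m$, define the linear mapping $T\zeta:=-q-(r,r)$.

**Lemma 1.** *For all $(u,x)$ and $\zeta=(q,r)$,*

$$\Phi(u,x)=\zeta\quad\Longleftrightarrow\quad u\in\Sigma(T\zeta),\quad x=F(u)-q.$$

*Proof.* The equation on the left means $x=F(u)-q$ and $\psi(x)=r$. By (4), the latter is equivalent to $x-(r,r)\in D$. For $x=F(u)-q$, this reads $F(u)+T\zeta\in D$. □

**Proposition 1.** *The implications* (6) $\Rightarrow$ (7) $\Rightarrow$ (5) *hold, with possibly different constants.*

*Proof.* Assume (6), and let $L$ be a Lipschitz constant of $F$ on a neighborhood $U$ of $u^*$. Take $\xi=(u,x)$ near $\xi^*$ and $\zeta=(q,r)$ near $0$. Then $\zeta'=(q',r'):=\Phi(\xi)$ is near $0$ too, and Lemma 1 gives $F(u)+T\zeta'\in D$ and $x=F(u)-q'$. Hence, (6) with $p=T\zeta$ provides $v\in\Sigma(T\zeta)$ with

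$$\|v-u\|\le c\|T\|\,\|\zeta-\zeta'\|.$$

In particular, $u,v\in U$ once $(\xi,\zeta)$ is close enough to $(\xi^*,0)$. By Lemma 1, the point $(v,F(v)-q)$ lies in $\Phi^{-1}(\zeta)$. Therefore,

$$\operatorname{dist}[\xi,\Phi^{-1}(\zeta)]\le(1+L)\|v-u\|+\|q-q'\|\le\big((1+L)c\|T\|+1\big)\|\zeta-\Phi(\xi)\|,$$

which is (7).

Now assume (7). Take $p,p'$ near $0$ and $u\in\Sigma(p)$ near $u^*$. The point $\xi:=(u,F(u)+p)$ is near $\xi^*$, and $\Phi(\xi)=(-p,0)$. By (7), some $(v,x)\in\Phi^{-1}(-p',0)$ lies within distance $c\|p-p'\|$ of $\xi$. Lemma 1 gives $v\in\Sigma(p')$, and (5) follows. □

This proof needs only local Lipschitz continuity of $g$ and $h$. It also shows what is special about the minimum: no other mapping $\tilde\psi$ with zero set $D$ satisfies (4), since the choice $r=\psi(x)$ would give $0=\tilde\psi(x)-\psi(x)$.

## 3 The Multiplier Condition without Coderivatives

Split $\{1,\dots,m\}$ into

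$$I_0:=\{i\mid y_i^*=z_i^*=0\},\qquad I_1:=\{i\mid z_i^*>0\},\qquad I_2:=\{i\mid y_i^*>0\},$$

and consider the closed cone

$$N_0:=\left\{\lambda=(\eta,\nu)\in\mathbb{R}^m\times\mathbb{R}^m\ \middle|\ \begin{array}{ll}\eta_i\nu_i=0\ \text{ or }\ \eta_i,\nu_i\le0&\text{for } i\in I_0,\\ \nu_i=0&\text{for } i\in I_1,\\ \eta_i=0&\text{for } i\in I_2\end{array}\right\}. \tag{8}$$

Since $F'(u^*)^\top\lambda=g'(u^*)^\top\eta+h'(u^*)^\top\nu$, the multiplier condition of [7] is

$$F'(u^*)^\top\lambda=0,\quad\lambda\in N_0\quad\Longrightarrow\quad\lambda=0. \tag{9}$$

The set $N_0$ is known to be the limiting normal cone to $D$ at $x^*$, cf. [9]. We need only the two elementary facts behind this formula, and verify them directly.

**Lemma 2.** *The following assertions hold:*

1. *If $x\in D$ is sufficiently close to $x^*$, then $N_0$ contains every $\lambda$ for which $x$ is a point of $D$ nearest to $x+\lambda$.*
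2. *For each $\lambda\in N_0$, there are points $x\in D$ arbitrarily close to $x^*$ such that $\lambda^\top(x'-x)\le0$ for all $x'\in D$ near $x$.*

*Proof.* Both parts use the following conditions on $x=(y,z)\in D$ and $\lambda=(\eta,\nu)$, for all $i$:

$$\eta_i=0\ \text{ if } y_i>0,\qquad\nu_i=0\ \text{ if } z_i>0,\qquad\eta_i,\nu_i\le0\ \text{ if } y_i=z_i=0. \tag{10}$$

Let $x$ be a point of $D$ nearest to $x+\lambda$. If $z_i=0$, then $y_i$ can be replaced by any nonnegative number without leaving $D$. So $y_i$ is the nonnegative number nearest to $y_i+\eta_i$, that is, $\eta_i\le0$ and $\eta_iy_i=0$. Likewise, $y_i=0$ gives $\nu_i\le0$ and $\nu_iz_i=0$. This proves (10). For $x$ close to $x^*$, we have $z_i>0$ on $I_1$ and $y_i>0$ on $I_2$, and then (10) implies $\lambda\in N_0$.

For the second assertion, let $\lambda\in N_0$ and $s>0$. Obtain $x$ from $x^*$ by changing only components with $i\in I_0$: set $z_i:=s$ if $\eta_i>0$, and set $y_i:=s$ if $\nu_i>0$. By (8), we have $\nu_i=0$ in the first case and $\eta_i=0$ in the second. Thus $x\in D$, (10) holds, and $x\to x^*$ as $s\searrow0$.

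Now let $x'=(y',z')\in D$ be so near $x$ that the positive components of $x$ stay positive. Consider the term $\eta_i(y_i'-y_i)+\nu_i(z_i'-z_i)$. If $y_i>0$, it vanishes, because $\eta_i=0$ and $z_i'=z_i=0$. By symmetry, it vanishes if $z_i>0$. If $y_i=z_i=0$, it is nonpositive by (10). Summing over $i$ completes the proof. □

We can now prove [7, Theorem 3] in full.

**Theorem 1.** *For continuously differentiable $g,h$ and any solution $u^*$ of* (1)*, these four statements are equivalent:*

1. *The multiplier condition* (9) *holds.*
2. *$\Sigma$ has the Aubin property at $0$ for $u^*$.*
3. *$C$ is metrically regular at $u^*$ for $0$.*
4. *$\Phi$ is metrically regular at $\xi^*$.*

*Proof.* Proposition 1 gives 3. $\Rightarrow$ 4. $\Rightarrow$ 2.

*2. $\Rightarrow$ 1.* Assume (5), and let $\lambda\in N_0$ satisfy $F'(u^*)^\top\lambda=0$. Fix $x$ as in the second part of Lemma 2, so close to $x^*$ that $p:=x-x^*$ satisfies $\|p\|<\varepsilon$. Then $u^*\in\Sigma(p)$. For small $t>0$, (5) provides $u_t\in\Sigma(p+t\lambda)$ with $\|u_t-u^*\|\le ct\|\lambda\|$. The points $x_t:=F(u_t)+p+t\lambda$ belong to $D$, and

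$$x_t-x=F'(u^*)(u_t-u^*)+t\lambda+o(t).$$

In particular, $x_t\to x$ as $t\searrow0$. For small $t$, the choice of $x$ yields

$$0\ge\lambda^\top(x_t-x)=t\|\lambda\|^2+o(t).$$

Hence, $\lambda=0$.

*1. $\Rightarrow$ 3.* The unit vectors in $N_0$ form a compact set, and $F'$ is continuous. So (9) gives $\mu>0$ and a neighborhood $U$ of $u^*$ with

$$\|F'(v)^\top\lambda\|>\mu\|\lambda\|\qquad\forall v\in U,\ \forall\lambda\in N_0\setminus\{0\}. \tag{11}$$

Given $u$ and $p$, consider the problem

$$\text{minimize}\quad\|F(v)+p-x\|+\mu\|v-u\|\quad\text{over }(v,x)\in\mathbb{R}^n\times D. \tag{12}$$

Its sublevel sets are compact, since the second term bounds $v$ and the first then bounds $x$. Let $(v,x)$ be a minimizer, and put $\lambda:=F(v)+p-x$. Comparison with the points of $\{u\}\times D$ shows

$$\|\lambda\|+\mu\|v-u\|\le\operatorname{dist}[F(u)+p,D]. \tag{13}$$

It suffices to prove that $\lambda=0$ whenever $(u,p)$ is close to $(u^*,0)$. For then $v\in\Sigma(p)$, and (13) gives (6) with $c=1/\mu$.

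As $(u,p)\to(u^*,0)$, the right-hand side of (13) tends to $0$. Thus $v\to u^*$ and $x=F(v)+p-\lambda\to x^*$, whichever minimizer is chosen. Moreover, minimality in $x$ says that $x$ is a point of $D$ nearest to $F(v)+p=x+\lambda$. For $(u,p)$ close to $(u^*,0)$, we therefore have $v\in U$ and, by Lemma 2, $\lambda\in N_0$.

Suppose that $\lambda\ne0$. Then $\varphi:=\|F(\cdot)+p-x\|$ is differentiable at $v$, with gradient $F'(v)^\top\lambda/\|\lambda\|$. Minimality in $v$ and the triangle inequality give

$$\varphi(v')\ge\varphi(v)-\mu\|v'-v\|\qquad\forall v'\in\mathbb{R}^n.$$

So the gradient has norm at most $\mu$, which contradicts (11). □

## 4 Discussion of Error Bounds

The mapping $\Phi$ provides a *local error bound* at $\xi^*$ if, for some $c>0$ and all $\xi$ near $\xi^*$,

$$\operatorname{dist}[\xi,\Phi^{-1}(0)]\le c\cdot\|\Phi(\xi)\|. \tag{14}$$

Taking $\zeta=0$ in (7), we see from Theorem 1 that (9) is sufficient for this bound, which recovers [7, Proposition 1].

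Two characterizations of the bound are given in [7, Lemma 1 and Theorem 2]. They involve the set $\Omega:=\mathbb{R}^n\times\mathbb{R}^{2m}_+$, which contains $\Phi^{-1}(0)$, and the representation $\Phi^{-1}(0)=\operatorname{gph}F\cap(\mathbb{R}^n\times D)$. Both follow from (4), without the results on subtransversality and polyhedral mappings used in [7].

**Proposition 2.** *In the setting of Theorem 1, these statements are equivalent:*

1. *$\Phi$ provides a local error bound at $\xi^*$.*
2. *For some $c>0$, inequality* (14) *holds for all $\xi\in\Omega$ near $\xi^*$.*
3. *The sets $\operatorname{gph}F$ and $\mathbb{R}^n\times D$ are subtransversal at $\xi^*$, i.e., for some $c>0$ and all $\xi$ near $\xi^*$,*
$$\operatorname{dist}[\xi,\Phi^{-1}(0)]\le c\cdot\big(\operatorname{dist}[\xi,\operatorname{gph}F]+\operatorname{dist}[\xi,\mathbb{R}^n\times D]\big).$$

*Proof.* For $\xi=(u,x)$ near $\xi^*$, put $\bar\xi:=\big(u,x-(\psi(x),\psi(x))\big)$, which is also near $\xi^*$. By (4),

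$$\bar\xi\in\mathbb{R}^n\times D\subset\Omega,\qquad\|\xi-\bar\xi\|=\sqrt2\,\|\psi(x)\|,\qquad\Phi(\bar\xi)=(-T\Phi(\xi),0).$$

Statement 2, applied to $\bar\xi$, thus gives $\operatorname{dist}[\xi,\Phi^{-1}(0)]\le(\sqrt2+c\|T\|)\|\Phi(\xi)\|$. This proves 2. $\Rightarrow$ 1., and the converse is immediate.

Next, $\psi$ is Lipschitz continuous with constant $1$, and $F$ has a Lipschitz constant $L$ near $u^*$. The points of $\operatorname{gph}F$ nearest to $\xi$ lie within $2\|\xi-\xi^*\|$ of $\xi^*$. Hence, for $\xi$ near $\xi^*$,

$$\begin{aligned}\|\psi(x)\|&\le\operatorname{dist}[\xi,\mathbb{R}^n\times D]\le\sqrt2\,\|\psi(x)\|,\\ (1+L)^{-1}\|F(u)-x\|&\le\operatorname{dist}[\xi,\operatorname{gph}F]\le\|F(u)-x\|.\end{aligned}$$

So $\|\Phi(\xi)\|$ and the sum of the two distances bound each other up to constant factors, which proves 1. $\Leftrightarrow$ 3. □

The remaining theorems of [7], on nondegenerate solutions and on strong regularity for nonlinear complementarity problems, draw on further results from the literature and are not reproved here.

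## Conclusion

Because the minimum commutes with diagonal translations, perturbing the equation $\Phi(\xi)=0$ amounts to perturbing the complementarity system (1). This places metric regularity of $\Phi$ between metric regularity of $C$ and the Aubin property of $\Sigma$, without any differentiation. For continuously differentiable data, a first-order expansion and the minimization problem (12) close the cycle through the multiplier condition. Jelitte's theorem thus follows from compactness and elementary calculus.
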